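# Sharp Coefficients for Variance-Based Rewards in Bayesian Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A Bayesian agent can explore cheaply by planning in its mean MDP with $\beta$ posterior standard deviations added to the reward. The known choice of $\beta$ comes from a union bound over state–action pairs and planning steps, so it ignores the structure of the prior. We determine, for every model class, how large $\beta$ has to be. Our main tool is a time-uniform Chebyshev inequality. In the worst case over priors and observation processes, the true model eventually leaves the band of $\beta$ standard deviations, widened by a small tolerance, with probability of order (eluder dimension)$/\beta^2$. At a single time the order is (star number)$/\beta^2$. The same two quantities govern exploration. The eluder dimension sets the coefficient needed to act near-optimally in every state, and the star number, which can be arbitrarily smaller, sets it for a fixed start state. The resulting sample complexity bounds hold for every prior and do not depend on the number of state–action pairs.

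## 1 Introduction

A reinforcement learning agent must decide how much reward to give up for information. A prior over environments makes this a planning problem, but one that is usually too hard to solve. A popular substitute is to plan in the posterior mean MDP and pay the agent a bonus for visiting uncertain state–action pairs (Kolter and Ng, 2009).

Sorg, Singh and Lewis (2010) proposed a bonus proportional to the posterior standard deviation. Unlike a visit count, this bonus responds to correlations in the prior: what the agent learns in one place can remove the incentive to explore another.

Their analysis captures little of this advantage. It applies Chebyshev's inequality to each pair at each planning step, which gives a coefficient of order $SA/\sqrt\delta$ even if the environment has one unknown parameter. It also needs a bounded number of planning steps, so it covers a modified agent that rarely replans. Finally, it assumes that experience at one pair never makes another harder to learn.

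In this work we ask how many standard deviations the unmodified agent needs, and we give three results.

1. For every model class, we find the worst-case failure probability of the band "posterior mean $\pm\,\beta$ standard deviations", up to absolute constants and a factor of two in the tolerance. The star number determines it at one time, and the eluder dimension determines it over all times (Theorem 1).
2. Taking $\beta^2$ of order (eluder dimension)$/\delta$ gives polynomial sample complexity for every prior. If mistakes are counted at a fixed start state, order (star number)$/\delta$ suffices, even though the band may then fail over time (Theorem 2).
3. Both coefficients are necessary, for every class of reward functions (Theorem 3).

## 2 Method

Let $S$ and $A$ be finite state and action sets; the same letters denote their sizes. Let $\gamma\in[0,1)$ be the discount factor and $H=1/(1-\gamma)$. A model $\theta$, in a standard Borel space $\Theta$, assigns to each pair $(s,a)$ a joint law for a reward in $[0,1]$ and a next state. We write $R_\theta(s,a)$ for the expected reward and $P_\theta(\cdot|s,a)$ for the transition law.

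Let $B$ be a known upper bound on the number of possible successors of a pair within any one model. Deterministic worlds have $B=1$, and $B=S$ is always valid. For every distribution $P'$ on states,

$$\mathrm{TV}(P_\theta,P')=\sum_{s'}\big(P_\theta(s')-P'(s')\big)_+\le\sqrt B\,\|P_\theta-P'\|, \tag{1}$$

where $\|\cdot\|$ is the Euclidean norm.

The true model $\theta$ is drawn from an arbitrary prior $b_0$ on $\Theta$. The history up to $s_t$ is $\mathcal F_t$, and $b_t$ is the posterior given $\mathcal F_t$. We abbreviate the subscript $b_t$ to $t$.

### 2.1 Mean MDP + Variance Reward

A *coordinate* is an element $x$ of $X=S\times A\times\{R,P\}$. Put $g_\theta(s,a,R)=R_\theta(s,a)$ and $g_\theta(s,a,P)=P_\theta(\cdot|s,a)$. For a belief $b$, define

$$m_b(x)=\int g_\vartheta(x)\,b(d\vartheta),\qquad \sigma_b^2(x)=\int\|g_\vartheta(x)-m_b(x)\|^2\,b(d\vartheta).$$

The means form the mean MDP $(R_b,P_b)$. The variance reward of Sorg et al., with coefficient $\beta\ge1$, is

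$$\hat R_b(s,a)=\beta\Big(\sigma_b(s,a,R)+\gamma H\sqrt B\,\sigma_b(s,a,P)\Big).$$

Let $\tilde V_b$ and $\tilde Q_b$ be the optimal value functions for transitions $P_b$ and rewards $R_b+\hat R_b$.

> **Algorithm 1: Variance Reward Agent.** At every step $t$, take $a_t\in\arg\max_a\tilde Q_t(s_t,a)$, breaking ties by any fixed rule. Observe $r_t$ and $s_{t+1}$, and update the belief by Bayes' rule.

The value the agent really obtains is $V^{\rm ag}_t=E[\sum_{k\ge0}\gamma^kr_{t+k}\mid\mathcal F_t,\theta]$. Following Kakade (2003), step $t$ is an *$\epsilon$-mistake* if $V_t^{\rm ag}<V_\theta^*(s_t)-\epsilon$.

### 2.2 Two Measures of Structure

Write $d_x(\theta,\theta')=\|g_\theta(x)-g_{\theta'}(x)\|$.

**Definition 1.** Let $\eta>0$. The *eluder dimension* $\mathfrak e_\eta$ is the largest $n$ for which there are models $\theta_0,\dots,\theta_n\in\Theta$ and coordinates $x_1,\dots,x_n$ with

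$$d_{x_i}(\theta_i,\theta_0)^2>\eta^2+\sum_{j>i}d_{x_i}(\theta_j,\theta_0)^2\qquad(i=1,\dots,n).$$

The *star number* $\mathfrak s_\eta$ is defined in the same way, with the sum taken over all $j\ne i$.

Clearly $\mathfrak s_\eta\le\mathfrak e_\eta$. These notions go back to Russo and Van Roy (2013) and to Hanneke and Yang (2015). For $\{0,1\}$-valued classes and $\eta<1$, Definition 1 gives exactly the usual combinatorial quantities (Li et al., 2022). In general it agrees with the scale-sensitive definitions of Foster et al. (2020) up to constants and one logarithm (Lemma 6).

## 3 Sample Complexity

The bonus does its job when it covers the error of the mean MDP. We first measure how often it fails to do so.

**Definition 2.** A model $\vartheta$ is an *outlier* for belief $b$ if some coordinate $x$ has
$$\|g_\vartheta(x)-m_b(x)\|>\beta\sigma_b(x)+\eta.$$
The first such $x$, in a fixed order, is its *witness*. The set of outliers is $O_b$.

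The next theorem uses nothing about MDPs. It holds for any finite $X$ and any bounded measurable $g$ with values in Euclidean spaces.

**Theorem 1** (Chebyshev's inequality for a model class). *Let $\beta,\eta>0$.*

*(a) Every belief $b$ satisfies $b(O_b)\le32\,\mathfrak s_\eta/\beta^2$.*

*(b) For every prior and every filtration $(\mathcal F_t)$, with posteriors $b_t$,*
$$\Pr[\theta\in O_{b_t}\text{ for some }t]\le128\,\mathfrak e_\eta/\beta^2.$$

*(c) Let $\beta\ge1$. Some belief makes the probability in (a) at least $\min\{\frac12,\frac{\mathfrak s_{2\eta}}{64\beta^2}\}$. Some prior and filtration make the probability in (b) at least $\min\{\frac12,\frac{\mathfrak e_{2\eta}}{64\beta^2}\}$.*

Part (b) involves no covering number and no assumption on the likelihood, and it allows variances to rise as well as fall. The idea is to sample about $\beta^2$ models at the moments when they first become outliers. Viewed from an earlier moment, the later samples are dominated by ordinary posterior draws. They therefore stay near the mean at the coordinate where the earlier sample is far from it, which is the pattern in Definition 1.

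*Proof.* If the relevant dimension is zero, all models are within $\eta$ of each other at every coordinate, and there are no outliers. Otherwise (a) and (b) are trivial unless the integer $n$ chosen below is positive.

We use the following observation twice. Let $\vartheta$ be an outlier for $b$ with witness $x$, and suppose a model $\theta_0$ and a number $v\ge0$ satisfy

$$\|g_{\theta_0}(x)-m_b(x)\|^2+v^2\le\tfrac12\beta^2\sigma_b^2(x). \tag{2}$$

Then $\|g_{\theta_0}(x)-m_b(x)\|+v\le\beta\sigma_b(x)$. The triangle inequality gives $d_x(\vartheta,\theta_0)>\eta+v$, and so $d_x(\vartheta,\theta_0)^2>\eta^2+v^2$.

(a) Let $n=\lfloor\beta^2/8\rfloor$ and draw $\theta_0,\dots,\theta_n$ independently from $b$. Call $i\ge1$ *good* if $\theta_i$ is an outlier and (2) holds at its witness $x_i$, with $v^2=\sum_{j\ne i}d_{x_i}(\theta_j,\theta_0)^2$. Given an outlier $\theta_i$, the left side of (2) has mean $(2n-1)\sigma_b^2(x_i)\le\beta^2\sigma_b^2(x_i)/4$. By Markov's inequality, $i$ is good with probability at least $b(O_b)/2$. The good indices form a star sequence, so $n\,b(O_b)/2\le\mathfrak s_\eta$. Now use $n\ge\beta^2/16$.

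(b) It suffices to consider times $t\le T$ for a fixed $T$. Let $J_t=O_{b_t}\setminus\bigcup_{u<t}O_{b_u}$, and put
$$k_t=b_t(J_t),\qquad K=\min\Big\{1,\sum_{t\le T}k_t\Big\}.$$
The event $C_t=\{\sum_{u\le t}k_u\le1\}$ lies in $\mathcal F_t$. Hence

$$\Pr\Big[\theta\in\bigcup_{t\le T}J_t\Big]\le\Pr[C_T^c]+E\sum_{t\le T}\mathbf 1_{C_t}k_t\le2\,EK. \tag{3}$$

Choose $\mathcal F_t$-measurable weights $w_t\in[0,1]$ with $\sum_{u\le t}w_uk_u=\min\{1,\sum_{u\le t}k_u\}$ for each $t$. Let $\nu_t$ be the restriction of $w_tb_t$ to $J_t$. These measures have total mass $K$. Write $\psi_{t,x}(\vartheta)=\|g_\vartheta(x)-m_t(x)\|^2$. Because the sets $J_u$ are disjoint,

$$E\Big[\sum_{u=t}^T\int\psi_{t,x}\,d\nu_u\,\Big|\,\mathcal F_t\Big]\le E\Big[\psi_{t,x}(\theta)\sum_{u=t}^T\mathbf 1\{\theta\in J_u\}\,\Big|\,\mathcal F_t\Big]\le\sigma_t^2(x). \tag{4}$$

Let $n=\lfloor\beta^2/16\rfloor$. Given $\mathcal F_T$, independently draw $\theta_0\sim b_T$ and $n$ pairs $(t_i,\theta_i)$, where $\Pr[t_i=t,\ \theta_i\in\cdot\mid\mathcal F_T]=\nu_t(\cdot)$. With the remaining probability $1-K$, pair $i$ is *absent*. For fixed $i,t,x$, define

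$$W_i(t,x)=\psi_{t,x}(\theta_0)+\sum_{\substack{j\ne i\text{ present}\\ t_j\ge t}}d_x(\theta_j,\theta_0)^2.$$

We have $d_x(\theta_j,\theta_0)^2\le2\psi_{t,x}(\theta_j)+2\psi_{t,x}(\theta_0)$ and $E[\psi_{t,x}(\theta_0)\mid\mathcal F_t]=\sigma_t^2(x)$. With (4), this gives $E[W_i(t,x)\mid\mathcal F_t]\le4n\sigma_t^2(x)$. So the event
$$G_i(t,x)=\{W_i(t,x)\le\tfrac12\beta^2\sigma_t^2(x)\}$$
has probability at least $1/2$ given $\mathcal F_t$.

For a present pair, let $x_i$ be the witness of $\theta_i$ at time $t_i$, and call $i$ *good* if $G_i(t_i,x_i)$ holds. Given $\mathcal F_T$, pair $i$ is independent of $G_i(t,x)$. Moreover, $p_{t,x}=\Pr[t_i=t,\ x_i=x\mid\mathcal F_T]$ is $\mathcal F_t$-measurable. Therefore

$$\Pr[i\text{ good}]=\sum_{t,x}E\big[p_{t,x}\Pr[G_i(t,x)\mid\mathcal F_t]\big]\ge\tfrac12EK.$$

By the observation following (2), the good indices, sorted by time, form an eluder sequence. Thus $n\,EK/2\le\mathfrak e_\eta$. Since $n\ge\beta^2/32$, (3) proves the claim.

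(c) Take a longest star or eluder sequence at scale $2\eta$, of length $n\ge1$, and put $\Delta_i=d_{x_i}(\theta_i,\theta_0)$. Its models are distinct. Let $b_0$ give mass $p=\min\{\frac1{2n},\frac1{64\beta^2}\}$ to each of $\theta_1,\dots,\theta_n$, and the rest to $\theta_0$.

In the star case, let $b^{(i)}=b_0$. In the eluder case, reveal at time $t$ whether $\theta=\theta_t$, and let $b^{(i)}$ be $b_0$ conditioned on $\theta\notin\{\theta_1,\dots,\theta_{i-1}\}$. This is the posterior at time $i-1$ when $\theta=\theta_i$.

In both cases $b^{(i)}$ gives each $\theta_j$, $j\ge1$, mass at most $2p$. The second moment of $g_\theta(x_i)$ about $g_{\theta_0}(x_i)$ is therefore less than $4p\Delta_i^2\le(\Delta_i/4\beta)^2$. Hence

$$\|m_{b^{(i)}}(x_i)-g_{\theta_0}(x_i)\|+\beta\sigma_{b^{(i)}}(x_i)<\Delta_i/2. \tag{5}$$

Since $\Delta_i/2>\eta$, the model $\theta_i$ is an outlier for $b^{(i)}$. The failure probability is at least $np$. □

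We now turn to the agent. As in Strehl et al. (2006), we separate optimism from accuracy. Proofs not given in this section are in the Appendix.

**Lemma 1** (Optimism). *If $\theta\notin O_b$, then $V_\theta^*\le\tilde V_b+H^2\sqrt B\,\eta$ at every state.*

*Proof.* By (1) and $0\le V_\theta^*\le H$, every pair satisfies
$$R_\theta+\gamma P_\theta V_\theta^*\le R_b+\hat R_b+\gamma P_bV_\theta^*+(1+\gamma H\sqrt B)\eta.$$
Use $1+\gamma H\sqrt B\le H\sqrt B$, maximize over actions, and iterate. □

Let $\underline V_b$ be the optimal value function for transitions $P_b$ and *penalized* rewards $R_b-\hat R_b$. It is used only in the analysis. Let $N(\kappa)$ be the least number of cells in a measurable partition of $\Theta$ such that models in the same cell satisfy $|R_\theta-R_{\theta'}|\le\kappa$ and $\|P_\theta-P_{\theta'}\|_1\le\kappa$ at every pair.

**Lemma 2** (Accuracy). *Let $\epsilon,\delta\in(0,1)$ and $\kappa=\epsilon/(120\beta H^4\sqrt B)$. Call step $t$ accurate if*
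$$\tilde V_t(s_t)-\epsilon/4\le V_t^{\rm ag}\le\underline V_t(s_t)+\epsilon/4.$$
*With probability at least $1-\delta$, the number of inaccurate steps is at most*

$$M=O\left(\frac{\beta^2BH^8\,\big(H+\ln N(\kappa)\big)}{\epsilon^2}\,\ln\frac2\delta\right). \tag{6}$$

Together with Theorem 1(b), these lemmas already give a guarantee in terms of the eluder dimension. To reach the star number we must do without a band that is valid at all times. The next lemma lets us invoke Theorem 1(a) just once per state.

**Lemma 3** (Floor). *For any state $s$ and stopping time $\tau$,*
$$\Pr\big[\tau<\infty\text{ and }\tilde V_t(s)<\underline V_\tau(s)\text{ for some }t\ge\tau\big]\le1/\beta^2.$$

**Theorem 2.** *Let $b_0$ be any prior on $\Theta$, let $S_0\subseteq S$, and put $\eta=\epsilon/(4H^2\sqrt B)$. With probability at least*

$$1-\delta-\frac{\min\{128\,\mathfrak e_\eta,\ |S_0|\,(32\,\mathfrak s_\eta+1)\}}{\beta^2},$$

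*Algorithm 1 makes at most $M$ $\epsilon$-mistakes at states in $S_0$, where $M$ is given by (6).*

*Proof.* By Lemma 2, it suffices to bound the probability that some accurate step in $S_0$ is a mistake.

If $\theta$ is never an outlier, Lemma 1 gives $V_t^{\rm ag}\ge\tilde V_t(s_t)-\epsilon/4\ge V_\theta^*(s_t)-\epsilon/2$ at every accurate step. Theorem 1(b) gives the first bound.

For the second, fix $s\in S_0$. Let $\tau$ be the first time at which $\tilde V_\tau(s)-\underline V_\tau(s)\le\epsilon/2$. Every accurate step $t$ at $s$ has $t\ge\tau$. On $\{\tau<\infty\}$, the law of $\theta$ given $\mathcal F_\tau$ is $b_\tau$. So Theorem 1(a) and Lemma 3 show that, outside an event of probability $(32\mathfrak s_\eta+1)/\beta^2$, every such step satisfies

$$V_t^{\rm ag}\ge\tilde V_t(s)-\tfrac\epsilon4\ge\underline V_\tau(s)-\tfrac\epsilon4\ge\tilde V_\tau(s)-\tfrac{3\epsilon}4\ge V_\theta^*(s)-\epsilon.$$

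Take a union bound over $s\in S_0$. □

The choice $S_0=S$ gives the usual sample complexity. The choice $|S_0|=1$ covers bandits, and the start state of a task that resets.

For the converse, let $F$ be any class of functions from a finite set to $[0,1]$. An *$F$-task* is a class of MDPs indexed by $f\in F$, with known transitions, in which every expected reward has the form $c+\lambda f(x)$. Here $c$, $x$ and $\lambda\in[-1,1]$ are known and may vary with the pair. The star number and eluder dimension of an $F$-task are at most those of $F$.

**Theorem 3.** *Fix $F$, $\gamma$, $\epsilon>0$ and $\beta\ge1$.*

*(a) There are a one-state $F$-task and a prior on which Algorithm 1 makes infinitely many $\epsilon$-mistakes with probability at least $\min\{\frac12,\frac{\mathfrak s_{4\epsilon}(F)}{64\beta^2}\}$.*

*(b) For every $L$, there are an $F$-task and a prior on which Algorithm 1 makes at least $L$ $\epsilon$-mistakes with probability at least $\min\{\frac14,\frac{\mathfrak e_{4\epsilon}(F)}{128\beta^2}\}$. The task has two actions, $B=2$, and a number of states independent of $L$.*

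Theorems 2 and 3 match up to constants and the scale at which the dimensions are measured. For nontrivial $\{0,1\}$-valued classes and $\epsilon,\delta<1/4$, the scale is irrelevant. The smallest coefficient that works for all priors then satisfies $\beta^2\asymp\mathfrak e/\delta$ over all $F$-tasks with $B=2$, and $\beta^2\asymp\mathfrak s/\delta$ over one-state tasks.

We close this section with three special cases.

**Lemma 4** (Affine Classes). *Suppose $\Theta\subset\mathbb R^d$ has diameter at most $D$, and each map $\theta\mapsto g_\theta(x)$ is affine and 1-Lipschitz on $\mathbb R^d$. Then $\mathfrak s_\eta\le2d$, $\mathfrak e_\eta=O(d\ln(2+D/\eta))$ and $N(\kappa)\le(1+8/\kappa)^d$.*

Every prior on such a class therefore has sample complexity $\tilde O\big(d(d+H)BH^8/(\delta\epsilon^2)\big)$. The planner achieves this from marginal means and variances alone, without using the features or any covariance.

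Second, consider the constants of Sorg et al., which correspond to $\beta^2=2S^2A^2/\delta$ and $B=S^2$. In the proof of Theorem 2, replace Theorem 1(a) by the plain union bound $2SA/\beta^2$. With $S_0=S$, the failure probability is at most $\delta+S(2SA+1)/\beta^2\le3\delta$. Also $\ln N(\kappa)\le S^2A\ln(1+8/\kappa)$ for every class. Hence their unmodified agent, with their own constants, has polynomial sample complexity under every prior. Neither infrequent planning nor their assumption on correlated experience is needed.

Third, the factor $1/\delta$ reflects heavy posterior tails. Let $\sigma_{t,p}(x)=E[\|g_\theta(x)-m_t(x)\|^p\mid\mathcal F_t]^{1/p}$.

**Lemma 5** (Higher Moments). *For every prior, every filtration and every $p\ge2$,*
$$\Pr\big[\exists t,x:\ \|g_\theta(x)-m_t(x)\|>\beta\sigma_{t,p}(x)+\eta\big]\le2\big(17\sqrt{\mathfrak e_\eta}/\beta\big)^p.$$

Suppose the prior is log-concave and the probability of each observation is affine in $\theta$. Then every posterior is log-concave. Borell's (1974) lemma implies that $(E\|Y\|^p)^{1/p}\le Cp\,(E\|Y\|^2)^{1/2}$ for every log-concave random vector $Y$, with $C$ absolute. So $\sigma_{t,p}\le Cp\,\sigma_t$. Use Lemma 5 with $p=2+\ln(1/\delta)$ in place of Theorem 1(b). The ordinary variance reward then needs only $\beta=O(\sqrt{\mathfrak e_\eta}\ln(2/\delta))$, and the sample complexity is polylogarithmic in $1/\delta$.

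## 4 Comparison Methods

The closest guarantees are those of Sorg et al. (2010) and of BOSS (Asmuth et al., 2009). Both sum a prior-dependent sample count over all state–action pairs, and both tune exploration by union bounds over those pairs. Other work on general priors controls expected regret. Hao and Lattimore (2022) add an information bonus to the mean MDP for priors that are independent across stages. Goo and Hong (2026) analyze posterior sampling under arbitrary correlations.

Sharp band coefficients have recently been found for kernel models. The Posterior-Width UCB paper (2026) treats Gaussian process posteriors at a fixed sample size, and Hu and Simchi-Levi (2026) treat sequential kernel regression. Theorem 1 answers the corresponding question for every class, with arbitrary priors and observations.

The eluder dimension underlies many bounds for model-based learning, beginning with Osband and Van Roy (2014). Wu et al. (2023) bound the number of $\epsilon$-suboptimal rounds or episodes by eluder dimension times metric entropy over $\epsilon^2$, up to horizon and logarithmic factors. At a fixed start state, Theorem 2 has the star number in place of the eluder dimension, and Section 5.2 shows that the gain can be exponential. Their bounds, on the other hand, need no prior and are better in $\delta$ and in the horizon. The star number was already known to control the regret of randomized bandit algorithms (Foster et al., 2020, 2021).

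Theorem 1(a) is a relative of the bounds on disagreement coefficients by star numbers (Hanneke and Yang, 2015; Foster et al., 2020), with the measure placed on models instead of inputs. The largest squared standardized deviation is a sensitivity in the sense of Langberg and Schulman (2010). Sensitivities of a fixed or growing data set have been bounded by the eluder dimension (Wang et al., 2020; Kong et al., 2021). I know of no earlier bound along an arbitrary posterior process, as in Theorem 1(b). The proofs use the standard sample-and-delete method, the Hellinger supermartingale familiar from density estimation (Zhang, 2006), and Khasminskii's restart argument.

## 5 Example Environments

### 5.1 Chain Environment

Consider the chain benchmark used by Sorg et al., extended to any length $S$. Under the Tied prior its only unknown is one slip probability, and under the Semi prior there are two. Both classes are affine, with $B=2$.

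For any prior on the slip probabilities, $\beta^2=O(\ln(2H/\epsilon)/\delta)$ gives $\tilde O(H^9/(\delta\epsilon^2))$ mistakes, whatever the length of the chain. The earlier analysis multiplies the transition standard deviation by a coefficient that grows as $S^2$. For Beta priors with parameters at least 1, Lemma 5 also makes the dependence on $\delta$ polylogarithmic.

### 5.2 Find the Threshold

Let $\theta$ be uniform on $\{1,\dots,n\}$, and let each unknown reward be a known positive multiple of some indicator $\mathbf 1\{\theta\le i\}$. Two thresholds on the same side of $\theta_0$ disagree with it on nested sets, so $\mathfrak s_\eta\le2$. Taking $\theta_0=n$ and $\theta_i=i$ shows that $\mathfrak e_\eta=n-1$ for small $\eta$. Fix $\gamma$, $\delta$ and $\epsilon=1/4$.

*As a bandit.* Arm $i$ pays $(1-\frac i{2n})\mathbf 1\{\theta\le i\}$. An agent that follows the most optimistic consistent model tries arms $1,2,3,\dots$ and makes $(n-1)/2$ mistakes on average. By Theorem 2, the variance agent with a constant $\beta$ makes $O(\ln n)$ mistakes with probability $1-\delta$.

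*As a corridor.* The agent passes through rooms $1,\dots,n$. At each step it leaves its room with a small probability $\zeta$, regardless of its action. In room $i$, a safe action pays $1/2$ and a risky action pays $\mathbf 1\{\theta\le i\}$. A doorway state after room $i$ also pays $\mathbf 1\{\theta\le i\}$.

On entering room $i\le\theta$, the agent gives the risky action an internal reward of at most $2\beta/\sqrt{n-i+1}$. So with probability at least $1-16\beta^2/n$, it plays safe throughout room $\theta$. It then makes $1/\zeta$ mistakes on average, and $\zeta$ is arbitrary. The same unknown and the same prior need a constant $\beta$ in the bandit and $\beta$ of order $\sqrt n$ in the corridor.

## 6 Conclusion

The number of standard deviations that a variance reward needs is set by the structure of the model class. It is of order $\sqrt{\mathfrak s/\delta}$ at a fixed start state and $\sqrt{\mathfrak e/\delta}$ when every state counts. With these coefficients, the agent that replans at every step exploits structure under every prior.

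The lower bounds concern the variance agent, not all agents. We assume exact posterior moments and have not optimized the power of $H$. On unstructured tabular problems, count-based methods have better worst-case bounds.

## A Technical Proofs

*Proof of Lemma 2.* Put $c=\beta H\sqrt B\ge1$, $N=N(\kappa)$ and $\mathcal G_t=\mathcal F_t\vee\sigma(\theta)$. Every standard deviation is at most 1, so $0\le\hat R_b\le c$. Hence $\tilde V_b$ and $\underline V_b$ each take values in an interval of length $2cH$.

Let $Z$ be the cell containing $\theta$, and let $q_t(z)=\Pr[Z=z\mid\mathcal F_t]$. Let $\mu_t$ be the law of $o_t=(r_t,s_{t+1})$ given $\mathcal F_t$. Let $\ell_z$ be the density, with respect to $\mu_t$, of its law given $\mathcal F_t$ and $Z=z$. Bayes' rule reads $q_{t+1}(z)=q_t(z)\ell_z(o_t)$. Define

$$D_t=\int(\sqrt{\ell_Z}-1)^2d\mu_t,\qquad\bar D_t=E[D_t\mid\mathcal F_t],\qquad h_t=\|\sqrt{q_{t+1}}-\sqrt{q_t}\|.$$

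Then $E[h_t^2\mid\mathcal F_t]=\bar D_t$. The variable $Y_t=(D_t+\bar D_t+h_t^2)/6$ lies in $[0,1]$ and is $\mathcal G_{t+1}$-measurable. We will use the inequality $\mathrm{TV}(p,q)\le\|\sqrt p-\sqrt q\|_{L^2}$.

**Step 1: the pair that is played.** Given $(\mathcal F_t,Z)$, the mean reward and next-state law at $(s_t,a_t)$ are averages over the cell $Z$. They are therefore within $\kappa$ of those of $\theta$. At that pair,

$$|R_\theta-R_t|\le\sqrt{D_t}+\kappa,\qquad\mathrm{TV}(P_\theta,P_t)\le\sqrt{D_t}+\kappa.$$

The Euclidean distance between distributions is at most $2\,\mathrm{TV}$. So both standard deviations are at most $2(\sqrt{\bar D_t}+\kappa)$, and $\hat R_t(s_t,a_t)\le2c(\sqrt{\bar D_t}+\kappa)$.

**Step 2: the effect of replanning.** Replace each model by a fixed representative of its cell. This changes each mean by at most $\kappa$ in $\ell_1$ norm, and each standard deviation by at most $\kappa$. Write $\bar g_z,\bar m_t,\bar\sigma_t$ for the resulting quantities at a given coordinate. From time $t$ to $t+1$, the resulting mean rewards change by at most $h_t$, and the mean transition laws by at most $h_t$ in total variation. By the triangle inequality,

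$$\bar\sigma_{t+1}\le\Big(\sum_zq_{t+1}(z)\|\bar g_z-\bar m_t\|^2\Big)^{1/2}\le\bar\sigma_t+2h_t,$$

and the same holds with the two times exchanged.

Put $e=h_t+2\kappa$. At every pair, $R_t$ thus changes by at most $e$, $P_t$ by at most $e$ in total variation, and $\hat R_t$ by at most $2ce$. Applied to $\tilde V_t$, the Bellman operators at times $t$ and $t+1$ differ by at most $e+2ce+2cHe\le5cHe$. The same is true in the penalized problem. By contraction,

$$\|\tilde V_{t+1}-\tilde V_t\|_\infty,\ \ \|\underline V_{t+1}-\underline V_t\|_\infty\ \le\ 5cH^2(h_t+2\kappa).$$

**Step 3: telescoping.** With the first three terms evaluated at $(s_t,a_t)$, let

$$\xi_t=\hat R_t+|R_\theta-R_t|+2cH\,\mathrm{TV}(P_\theta,P_t)+5cH^2(h_t+2\kappa).$$

Step 1 and $\sqrt{D_t}+\sqrt{\bar D_t}+h_t\le\sqrt{18Y_t}$ give $\xi_t\le22cH^2\sqrt{Y_t}+15cH^2\kappa$.

At the played pair, $\tilde V_t(s_t)=R_t+\hat R_t+\gamma P_t\tilde V_t$ and $\underline V_t(s_t)\ge R_t-\hat R_t+\gamma P_t\underline V_t$. With Step 2, these imply

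$$\tilde V_t(s_t)\le E[r_t+\gamma\tilde V_{t+1}(s_{t+1})+\xi_t\mid\mathcal G_t],$$
$$\underline V_t(s_t)\ge E[r_t+\gamma\underline V_{t+1}(s_{t+1})-\xi_t\mid\mathcal G_t].$$

Let $\Lambda_t=(1-\gamma)\sum_{k\ge0}\gamma^kE[Y_{t+k}\mid\mathcal G_t]$. Iterating and applying Jensen's inequality, both $\tilde V_t(s_t)-V_t^{\rm ag}$ and $V_t^{\rm ag}-\underline V_t(s_t)$ are at most

$$22cH^3\sqrt{\Lambda_t}+15cH^3\kappa=22cH^3\sqrt{\Lambda_t}+\epsilon/8.$$

The number of inaccurate steps is therefore at most $(176cH^3/\epsilon)^2\sum_t\Lambda_t$.

**Step 4: bounding $\sum_tY_t$.** Bayes' rule gives

$$E[q_{t+1}(Z)^{-1/2}\mid\mathcal F_t,Z]=q_t(Z)^{-1/2}(1-D_t/2).$$

So $q_t(Z)^{-1/2}\exp(\frac12\sum_{u<t}D_u)$ is a supermartingale for $\mathcal F_t\vee\sigma(Z)$. Since $q_u(Z)\le1$ for all $u$, we obtain for every $t$

$$E\Big[\exp\Big(\tfrac12\sum_{u\ge t}D_u\Big)\,\Big|\,\mathcal F_t\Big]\le\sum_z\sqrt{q_t(z)}\le\sqrt N. \tag{7}$$

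By Markov's inequality, $\sum_tD_t\le\ln N+2\ln(3/\delta)$ with probability at least $1-\delta/3$.

Next let $U_t=\bar D_t+h_t^2\le4$, which is $\mathcal F_{t+1}$-measurable. By (7) and Jensen's inequality, $E[\sum_{u\ge t}U_u\mid\mathcal F_t]\le2\ln N$ at every time, and hence at every stopping time. Split time into blocks, ending a block as soon as its sum of $U_u$ exceeds $4\ln N$. Given the past, each block ends with probability at most $1/2$. Thus $\Pr[\sum_tU_t>k(4\ln N+4)]\le2^{-k}$.

Combining the two bounds, $\sum_tY_t=O((1+\ln N)\ln(2/\delta))$ with probability at least $1-2\delta/3$.

**Step 5: bounding $\sum_t\Lambda_t$.** Any $Y\in[0,1]$ satisfies $E[e^{-Y}\mid\mathcal G]\le e^{-E[Y|\mathcal G]/2}$. Fix $T$, and for $0\le j\le k$ let

$$L_{k,j}=\sum_{t\le T,\ t\equiv j\ (\mathrm{mod}\ k+1)}\Big(\tfrac12E[Y_{t+k}\mid\mathcal G_t]-Y_{t+k}\Big).$$

Since $Y_{t+k}$ is $\mathcal G_{t+k+1}$-measurable, successive conditioning gives $Ee^{L_{k,j}}\le1$. Give $L_{k,j}$ the weight $(1-\gamma)^2\gamma^k$. These weights sum to 1, and the weighted sum is at least $(1-\gamma)(\frac12\sum_{t\le T}\Lambda_t-\sum_tY_t)$. By convexity, the exponential of this last quantity has mean at most 1.

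Let $T\to\infty$ and apply Markov's inequality. With probability at least $1-\delta/3$,
$$\sum_t\Lambda_t\le2\sum_tY_t+2H\ln(3/\delta).$$
Steps 3 and 4 now give (6). □

*Proof of Lemma 3.* Condition on $\mathcal F_\tau$, with $\tau<\infty$. Let $\pi$ be a stationary optimal policy for the penalized problem at time $\tau$. Let $\omega$ be its discounted state–action occupancy from $s$ under $P_\tau$. Write $V_t^\pi\in[0,H]$ for its value in the mean MDP at time $t$, with no bonus. Then $\underline V_\tau(s)=V_\tau^\pi(s)-u$, where $u=\sum\omega\hat R_\tau$ and sums run over pairs. Define

$$\Xi=\sum\omega\,\big(|R_\theta-R_\tau|+\gamma H\sqrt B\,\|P_\theta-P_\tau\|\big).$$

Minkowski's inequality gives $E[\Xi^2\mid\mathcal F_\tau]\le u^2/\beta^2$. For $t\ge\tau$,

$$V_t^\pi(s)-V_\tau^\pi(s)=\sum\omega\,\big(R_t-R_\tau+\gamma(P_t-P_\tau)V_t^\pi\big)\ge-E[\Xi\mid\mathcal F_t].$$

The equality is the simulation identity. The inequality uses (1) and the fact that $R_t,P_t$ are the conditional means of $R_\theta,P_\theta$.

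By Doob's inequality, $E[\Xi\mid\mathcal F_t]\le u$ for all $t\ge\tau$ with probability at least $1-1/\beta^2$. (If $u=0$, then $\Xi=0$.) On that event, $\tilde V_t(s)\ge V_t^\pi(s)\ge\underline V_\tau(s)$. □

*Proof of Theorem 3.* Take a longest star or eluder sequence $f_0,(x_i,f_i)_{i\le n}$ for $F$ at scale $4\epsilon$. We may assume $n\ge1$. Use the prior from the proof of Theorem 1(c), for which (5) holds. Let $y_i$ be the midpoint of $f_0(x_i)$ and $f_i(x_i)$, and let $\chi_i$ be the sign of $f_i(x_i)-f_0(x_i)$.

The *safe* action pays exactly $1/2$. *Risky action $i$* pays a Bernoulli reward with mean $\frac12+\frac{\chi_i}2(f(x_i)-y_i)$. This mean is $\frac12-\Delta_i/4$ under $f_0$, and it is $\frac12+\Delta_i/4>\frac12+\epsilon$ under $f_i$. By (5), its internal reward under $b^{(i)}$ is strictly less than $1/2$. Transitions are known, so they carry no bonus.

(a) Put the safe action and all risky actions in one state. The agent plays safe, learns nothing, and repeats this forever. With probability $np$ the true function is some $f_i$ with $i\ge1$, and then every step is a mistake.

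(b) Use states $1,1',\dots,n,n'$, starting at $1$. State $i$ offers the safe action and risky action $i$. Both lead to $i'$ with probability $\zeta$ and otherwise stay at $i$. At $i'$, both actions lead to $i+1$, except that $n'$ is absorbing. The reward at $i'$ is a fair coin in $\{0,1\}$ if $f=f_i$, and exactly $1/2$ otherwise. Its mean is always $1/2$, so this is an $F$-task.

Suppose $f=f_i$. In each state both actions have the same transitions, so the agent compares only their internal rewards. By induction on $k\le i$, it enters state $k$ with belief $b^{(k)}$ and plays safe throughout its stay. Every step at state $i$ is then a mistake. For small enough $\zeta>0$, that stay lasts at least $L$ steps with probability at least $1/2$. The total probability is at least $np/2$. □

*Proof of Lemma 4.* Let $v_i=\theta_i-\theta_0$. Project $g_\theta(x_i)$ onto the direction of $g_{\theta_i}(x_i)-g_{\theta_0}(x_i)$. This gives a vector $\phi_i$ with $\|\phi_i\|\le1$ and

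$$\langle\phi_i,v_i\rangle^2>\phi_i^\top\Gamma_i\phi_i,\qquad\Gamma_i=\eta^2I+\sum_jv_jv_j^\top,$$

where $j$ ranges as in Definition 1. By Cauchy–Schwarz, $v_i^\top\Gamma_i^{-1}v_i>1$.

In the eluder case, adding $v_iv_i^\top$ to $\Gamma_i$ more than doubles its determinant. So $2^n\le(1+nD^2/(d\eta^2))^d$, which gives the stated bound.

In the star case, let $\Gamma=\Gamma_i+v_iv_i^\top$, which does not depend on $i$. Each $v_i^\top\Gamma^{-1}v_i$ exceeds $1/2$, and these numbers sum to at most $d$.

Finally, the tuples $(R_\theta,P_\theta)$ form a set of diameter at most 2, in the norm defining $N$, within an affine space of dimension at most $d$. The volume bound for covering it by balls of radius $\kappa/2$ gives the last claim. □

*Proof of Lemma 5.* Let $\mathcal E$ be the event in the statement, and suppose $\rho=\Pr[\mathcal E]>0$. Then $\mathfrak e_\eta\ge1$. Let $Q=\Pr[\,\cdot\mid\mathcal E]$ and $z_t=\Pr[\mathcal E\mid\mathcal F_t]$, and let $\tau$ be the first time with $z_t<\rho/2$. Since $\Pr[\mathcal E,\ \tau<\infty]\le\rho/2$, we have $Q[\tau=\infty]\ge1/2$.

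Put $\alpha=(\rho/2)^{1/p}$. On $\{\tau=\infty\}$, Hölder's inequality gives

$$E_Q\big[\|g_\theta(x)-m_t(x)\|^2\mid\mathcal F_t\big]\le\sigma_{t,p}^2(x)\,z_t^{-2/p}\le\sigma_{t,p}^2(x)/\alpha^2.$$

Under $Q$, the posterior mean is therefore within $\sigma_{t,p}/\alpha$ of $m_t$, and the posterior standard deviation is at most $\sigma_{t,p}/\alpha$.

Suppose $\beta\alpha>1$. On $\mathcal E\cap\{\tau=\infty\}$, the model $\theta$ is then an outlier for some $Q$-posterior, with coefficient $\beta\alpha-1$. Theorem 1(b), applied under $Q$, gives $\frac12\le128\mathfrak e_\eta/(\beta\alpha-1)^2$. In all cases, $\beta\alpha\le1+16\sqrt{\mathfrak e_\eta}\le17\sqrt{\mathfrak e_\eta}$. Solve for $\rho$. □

**Lemma 6.** *Let $E_\eta$ be the eluder dimension of Foster et al. (2020), maximized over $\theta_0$. That is, $E_\eta$ is the length of the longest sequence such that, for some $u\ge\eta$ and all $j$,*
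$$d_{x_j}(\theta_j,\theta_0)>u\qquad\text{and}\qquad\sum_{i<j}d_{x_i}(\theta_j,\theta_0)^2\le u^2.$$
*If all distances are at most 2 and $\eta<2$, then*
$$E_{\sqrt2\eta}/8\le\mathfrak e_\eta\le16\lceil\log_2(2/\eta)\rceil E_\eta.$$
*The same holds for star numbers, with $i\ne j$ in place of $i<j$.*

*Proof.* Consider the entries $d_{x_i}(\theta_j,\theta_0)^2$ with $i<j$, or with $i\ne j$ in the star case. Definition 1 bounds their row sums, and the other definition bounds their column sums.

Take a sequence of length $n$ for $E_{\sqrt2\eta}$, at scale $u$. Its entries total at most $nu^2$. Keep each index independently with probability $1/4$, and then delete the indices whose remaining row sum exceeds $u^2/2$. At least $n/4-n/8$ indices remain in expectation, and they satisfy Definition 1.

Conversely, split a sequence satisfying Definition 1 into groups according to which interval $(u,2u]$, with $u=2^k\eta$, contains $d_{x_i}(\theta_i,\theta_0)$. Within a group of size $n$, the entries total at most $4nu^2$. Keep each index with probability $1/8$, and then delete the indices whose remaining column sum exceeds $u^2$. At least $n/8-n/16$ remain in expectation, so $n\le16E_\eta$. There are at most $\lceil\log_2(2/\eta)\rceil$ groups. □
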